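\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\cc}{\bm{c}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Shared Component Identification Without Jacobians:\\ A Connectedness Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many multiview and self-supervised methods train two encoders to produce maximally correlated outputs. The main theorem of Lyu, Fu, Wang and Lu states that invertible encoders trained this way recover the latent component shared by the views, up to an invertible map. This note gives a short proof that uses no derivatives. One substitution shows that the learned shared code is a function of the true shared component. The preimages of a code value then split the space of private codes into disjoint open sets, so connectedness leaves room for only one preimage. The proof also clarifies what ``invertible'' must mean. For encoders that map the data bijectively onto the code space, the theorem holds with continuity in place of differentiability. For encoders that are only one-to-one, the same argument yields local invertibility and a criterion for global invertibility, and a smooth example shows that global invertibility can fail.
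\end{abstract}

\section{Introduction}

Deep canonical correlation analysis \citep{andrew} and self-supervised methods such as \texttt{Barlow Twins} \citep{zbontar} learn by making the embeddings of two views agree. \citet{lyu} explained this principle using a model in which each view mixes a shared component $\z$ with a private one. Their main result (Theorem~1 there) says that every optimal pair of invertible encoders outputs $\gam(\z)$, where $\gam$ is invertible.

The result makes two claims: the learned code contains \emph{only} shared information, and it contains \emph{all} of it. The original proof approaches both through a block Jacobian. This raises a question: \emph{is any differential calculus needed?} We show that it is not. The contributions are as follows.

\medskip\noindent
{\bf (i) A Short Proof.} The first claim follows by substituting a constant into the matching equation. The second follows from one set identity and the connectedness of Euclidean space. The only outside theorem is that a continuous injection in equal dimensions has an open image. When the Jacobian is nonsingular, as the original argument requires, this too has a four-line proof, which is included.

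\medskip\noindent
{\bf (ii) The Scope of the Theorem.} An ``invertible'' encoder may have a two-sided inverse or only a left inverse. We prove the theorem in the first case. In the second case its global conclusion is false in general. There we prove local invertibility, which is what the determinant argument delivers, and characterize when it is global.

\medskip\noindent
{\bf Notation.} Appendix~\ref{app:notation} lists the conventions. The complete proof is in Appendix~\ref{app:proof}.

\section{Background: The Jacobian Route to Identifiability}\label{sec:background}

Let $\h$ send the true shared and private components $(\z,\cc)$ of one view to the learned ones.

\medskip\noindent
$\bullet$ {\bf The Determinant Argument.} \citet{lyu} split the Jacobian of $\h$ into four blocks and differentiate the matching equation to get $\bm J_{12}=\bm 0$. They deduce that the shared code is $\gam(\z)$. They then use $\det\bm J=\det\bm J_{11}\det\bm J_{22}\neq0$ to conclude that $\gam$ is invertible. Two points need more justification. A differentiable bijection can have a singular Jacobian, as $t\mapsto t^3$ does. Also, $\det\bm J_{11}\ne0$ gives only local invertibility.

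\medskip\noindent
$\bullet$ {\bf The Block-Inverse Argument.} The shortest earlier route to a global inverse that we know appears, for an interventional problem, in \citet[Appendix~B]{acarturk}. One inverts the block-triangular Jacobian, finds a zero block in the Jacobian of $\h^{-1}$, and concludes that $\z$ is a function of the shared code. This keeps the Jacobian computation and adds a second one. It needs a differentiable inverse, as well as connected sets along which to integrate the zero blocks.

\medskip\noindent
The proof below keeps the connectedness and removes both Jacobian computations.

\section{Identifying the Shared Component}

\subsection{The Two-View Mixture Model}

The model of \citet{lyu} is
\begin{equation}\label{eq:model}
\x^{(q)}=\g^{(q)}\big(\z,\cc^{(q)}\big)\in\R^{M_q},\qquad q=1,2,
\end{equation}
where $\z\in\R^D$ is shared, $\cc^{(q)}\in\R^{D_q}$ is private, and $\g^{(q)}$ is smooth and one-to-one.

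\begin{Assumption}[Group Independence]\label{as:ind}
The vectors $\z,\cc^{(1)},\cc^{(2)}$ are mutually independent and have densities, with supports $\cZ,\cC_1,\cC_2$, respectively.
\end{Assumption}

A support is a set of probability one whose nonempty relatively open subsets have positive probability. Since the original theorem differentiates on the supports, we take them to be open, as in \citet{vonk}. They need not be connected. Supports with boundary are treated in Appendix~\ref{app:boundary}. We write $\cX_q=\g^{(q)}(\cZ\times\cC_q)$.

\subsection{The Correlation Criterion}

An encoder $\f^{(q)}:\cX_q\to\R^{D+D_q}$ has a shared part $\f^{(q)}_{\rm S}$ (its first $D$ outputs) and a private part $\f^{(q)}_{\rm P}$ (the rest). The population criterion of \citet{lyu}, over measurable encoders, is
\begin{subequations}\label{eq:crit}
\begin{align}
\underset{\f^{(1)},\f^{(2)}}{\text{maximize}}\quad
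&{\rm Tr}\,\E\Big[\f^{(1)}_{\rm S}(\x^{(1)})\,\f^{(2)}_{\rm S}(\x^{(2)})^\top\Big]\label{eq:obj}\\
\text{subject to}\quad
&\f^{(q)}\text{ is invertible on }\cX_q,\label{eq:inv}\\
&\f^{(q)}_{\rm S}(\x^{(q)})\text{ has mean }\bm 0\text{ and covariance }\bm I,\label{eq:white}\\
&\f^{(q)}_{\rm S}(\x^{(q)})\text{ is independent of }\f^{(q)}_{\rm P}(\x^{(q)}),\qquad q=1,2.\label{eq:indep}
\end{align}
\end{subequations}
Constraint \eqref{eq:inv} has two readings. In the \emph{two-sided} reading, $\f^{(q)}$ is a bijection from $\cX_q$ onto $\R^{D+D_q}$. In the \emph{one-sided} reading, it is only one-to-one. To treat both at once, we use the \emph{slices} of the range of a learned encoder $\widehat\f^{(1)}$:
\[
\cS_{\w}=\big\{\vv\in\R^{D_1}:\ (\w,\vv)\in\widehat\f^{(1)}(\cX_1)\big\},\qquad \w\in\R^D.
\]
Thus $\cS_{\w}$ consists of the private codes that occur together with the shared code $\w$. In the two-sided reading, every slice is $\R^{D_1}$.

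\subsection{The Identifiability Result}

\begin{Theorem}\label{thm:main}
{\bf (Shared Component Extraction)}
Assume \eqref{eq:model} and Assumption~\ref{as:ind}. Let $(\widehat\f^{(1)},\widehat\f^{(2)})$ be any solution of \eqref{eq:crit}, in either reading and with or without \eqref{eq:indep}, such that both maps $\widehat\f^{(q)}\circ\g^{(q)}$ are continuous. Then there is a continuous $\gam:\cZ\to\R^D$ with
\begin{equation}\label{eq:concl}
\widehat\f^{(q)}_{\rm S}(\x^{(q)})=\gam(\z)\qquad\text{everywhere on }\cX_q,\quad q=1,2.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $\widehat\f^{(1)}(\cX_1)=\R^{D+D_1}$, as always holds in the two-sided reading, then $\gam$ is a bijection from $\cZ$ onto $\R^D$.
\item[(b)] If all slices are connected, then $\gam$ is one-to-one. The converse holds when $\cC_1$ is connected.
\item[(c)] In every case, $\gam$ is one-to-one on a neighborhood of each point of $\cZ$.
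\end{itemize}
\end{Theorem}

Equation \eqref{eq:concl} with part (a) is Theorem~1 of \citet{lyu}, with differentiability weakened to continuity. The idea is as follows. As the private component varies, each value of $\z$ sweeps out an open set of private codes. The values with $\gam(\z)=\w$ sweep out disjoint sets, which together fill $\R^{D_1}$. Since $\R^{D_1}$ is connected, there is exactly one such value.

Parts (b) and (c) describe the one-sided reading. For example, (b) applies whenever the range of the encoder is convex. Some condition on the range is unavoidable:

\begin{Prop}\label{prop:ramp}
There is a model satisfying Assumption~\ref{as:ind}, with boxes as supports and identity maps as $\g^{(q)}$, in which the one-sided problem \eqref{eq:obj}--\eqref{eq:white} has a solution whose $\gam$ is two-to-one almost everywhere. Both encoders are restrictions of a $C^\infty$ diffeomorphism of $\R^3$.
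\end{Prop}

Hence neither smoothness, nor a nonsingular Jacobian, nor invertibility outside the data can replace the range condition. The private-component and finite-sample theorems of \citet{lyu} are separate statements and are not reproved here. Appendix~\ref{app:private} shows that the former needs a further hypothesis.

\section{Related Work - Block Identifiability and Global Disentanglement}

The model, the criterion and the statement are due to \citet{lyu}. So are two ingredients of our proof: rewriting correlation as a matching loss, and freezing the private component of the other view. They differentiate after freezing it, which turns out to be unnecessary.

\citet{vonk} proved related results for a single mixing function. Their invariance proof is by contradiction, and it handles dependent latents and partial style changes, which we do not consider. For entropy-regularized criteria, they obtain invertibility from a proposition of \citet{zimmermann}, as do \citet{daunhawer} and \citet{yao}. \citet{cai} point out that such criteria guarantee local rather than global recovery. Proposition~\ref{prop:ramp} shows that this distinction persists when the whole encoder is one-to-one. \citet{karakasis} identify the shared component with a different criterion, assuming that the conditional mean of the views is an invertible function of it.

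Using connectedness to pass from local to global disentanglement is an established idea. \citet{lachapelle} use connected supports, and \citet{brady} and \citet{matthes} use connectedness conditions on slices of the support. Together with \citet{acarturk}, these are the closest precedents for our last step. What this note adds is the partition \eqref{eq:partition}, which gives global invertibility without first establishing any local structure of $\gam$.

\section{Conclusion}

Shared component identification follows from a substitution and a partition of a connected set into open pieces. The argument needs no derivatives and assumes nothing about the regularity of the inverse. It also locates the only obstruction to global recovery, namely a disconnected slice in the range of the encoder.

\clearpage
\begin{center}{\large\bf Supplementary Materials}\end{center}
\appendix

\section{Notation}\label{app:notation}

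We write $\h^{(q)}=\widehat\f^{(q)}\circ\g^{(q)}$, with shared and private parts $\h^{(q)}_{\rm S}$ and $\h^{(q)}_{\rm P}$. Scalar functions act on vectors entrywise, $\bm R_t$ is the rotation of $\R^2$ by the angle $t$, and $\bigsqcup$ denotes a disjoint union. The empty set counts as connected. Probability measures are taken to be complete.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use Brouwer's invariance of domain theorem \citep[Theorem~2B.3]{hatcher}.

\begin{Fact}\label{fact:open}
If $\mathcal U\subseteq\R^n$ is open and $\bm\varphi:\mathcal U\to\R^n$ is continuous and one-to-one, then $\bm\varphi(\mathcal U)$ is open.
\end{Fact}

\noindent
{\bf Step 1: The two shared codes agree.}
By \eqref{eq:white}, a feasible pair with objective value $V$ has matching loss
\[
\E\big\|\f^{(1)}_{\rm S}(\x^{(1)})-\f^{(2)}_{\rm S}(\x^{(2)})\big\|^2=2D-2V.
\]
Zero loss is attainable. Indeed, $\arctan\z$ is bounded and has a density, so it has a mean $\bm\mu$ and a nonsingular covariance $\bm\Sigma$. The encoders
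\[
\g^{(q)}(\z,\cc^{(q)})\ \longmapsto\ \big(\bm\Sigma^{-1/2}(\arctan\z-\bm\mu),\ \cc^{(q)}\big)
\]
are one-to-one, satisfy \eqref{eq:white} and \eqref{eq:indep}, and have zero loss.\footnote{For the two-sided reading, fix $\z_0\in\cZ$ and redefine the encoder on the null set $\g^{(q)}(\{\z_0\}\times\cC_q)$, mapping it bijectively onto the set of codes not used elsewhere. Both sets have the cardinality of the continuum, and no distribution changes. Appendix~\ref{app:class} discusses optimization over smooth bijections.} So every solution has zero loss, that is,
\begin{equation}\label{eq:match}
\h^{(1)}_{\rm S}(\z,\cc^{(1)})=\h^{(2)}_{\rm S}(\z,\cc^{(2)})
\end{equation}
almost surely. By continuity, the subset of $\cZ\times\cC_1\times\cC_2$ where \eqref{eq:match} fails is open. It has probability zero, so by Assumption~\ref{as:ind} it is empty.

\medskip\noindent
{\bf Step 2: The code depends only on $\z$.}
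Fix $\bar\cc\in\cC_2$ and define the continuous map $\gam(\z)=\h^{(2)}_{\rm S}(\z,\bar\cc)$. Putting $\cc^{(2)}=\bar\cc$ in \eqref{eq:match} shows that its left side always equals $\gam(\z)$. Hence so does its right side. This proves \eqref{eq:concl}.

\medskip\noindent
{\bf Step 3: The code determines $\z$.}
Write $\h=\h^{(1)}$. The map $\h(\z,\cc)=(\gam(\z),\h_{\rm P}(\z,\cc))$ is one-to-one, so $\h_{\rm P}(\z,\cdot)$ is one-to-one for each $\z$. By Fact~\ref{fact:open}, the nonempty set $\cT_{\z}=\h_{\rm P}(\z,\cC_1)$ is open in $\R^{D_1}$. For every $\w\in\R^D$,
\begin{equation}\label{eq:partition}
\cS_{\w}=\bigsqcup_{\z:\ \gam(\z)=\w}\cT_{\z}.
\end{equation}
The equality is the definition of $\cS_{\w}$, and the union is disjoint because $\h$ is one-to-one. If $\cS_{\w}$ is nonempty and connected, the union must have exactly one term. In (a), $\cS_{\w}=\R^{D_1}$ for every $\w$, so every $\w$ has exactly one preimage under $\gam$. This proves (a), and with it the theorem of \citet{lyu}. \hfill$\square$

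\medskip\noindent
{\bf Parts (b) and (c).}
Step 3 already gives the first claim of (b). Conversely, if $\gam$ is one-to-one, each nonempty slice is a single $\cT_{\z}$, which is connected when $\cC_1$ is.

For (c), fix $\z_0\in\cZ$ and $\cc_0\in\cC_1$. By Fact~\ref{fact:open}, the range of $\h$ contains an open ball $\mathcal B$ around $\h(\z_0,\cc_0)$. The set $\{\z\in\cZ:\h(\z,\cc_0)\in\mathcal B\}$ is a neighborhood of $\z_0$. Suppose that $\z,\z'$ lie in it and $\gam(\z)=\gam(\z')=\w$. Then $\{\vv:(\w,\vv)\in\mathcal B\}$ is a convex subset of $\cS_{\w}$ that meets both $\cT_{\z}$ and $\cT_{\z'}$. Being connected, it lies in a single term of \eqref{eq:partition}. Thus $\z=\z'$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:ramp}}

Let $\z=(r,\theta)$ be uniform on $(1,2)\times(0,4\pi)$, and let $c^{(1)},c^{(2)}$ be uniform on $(-1,1)$, all independent. Take each $\g^{(q)}$ to be the identity. In both views, use the encoder
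\begin{equation}\label{eq:ramp}
\f(r,\theta,c)=(\kappa r\cos\theta,\ \kappa r\sin\theta,\ \theta-c),\qquad\kappa=\sqrt{6/7},
\end{equation}
which winds the support into a spiral ramp with two turns. Since $\E[r^2]=7/3$, the first two outputs have mean $\bm 0$ and covariance $\bm I$. They agree across views, so the objective has its largest possible value $D$. However, $\gam(r,\theta)=\gam(r,\theta+2\pi)$ for all $\theta\in(0,2\pi)$.

It remains to extend \eqref{eq:ramp} to a diffeomorphism of $\R^3$, which also verifies \eqref{eq:inv}. Choose smooth positive functions $\alpha,\beta$ on $\R$ and a smooth diffeomorphism $\tau$ of $\R$ such that $\alpha=\cos$ and $\tau=\tan$ on $[-1,1]$, and $\beta(s)=s$ on $[1/2,2]$. Put
\[
\bm P(r,c)=\big(r\alpha(c),\ \beta(r\alpha(c))\,\tau(c)\big).
\]
This is a diffeomorphism of $\R^2$, since its value $(s,t)$ determines $c=\tau^{-1}(t/\beta(s))$ and $r=s/\alpha(c)$. Because $\cos1>1/2$, it equals $(r\cos c,r\sin c)$ on $(1,2)\times(-1,1)$. Therefore
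\[
(r,\theta,c)\longmapsto\big(\kappa\bm R_{\theta-c}\bm P(r,c),\ \theta-c\big)
\]
agrees with \eqref{eq:ramp} on the support. Its smooth inverse sends $(\w,v)$ to the point with $(r,c)=\bm P^{-1}(\bm R_{-v}\w/\kappa)$ and $\theta=v+c$. \hfill$\square$

\section{Additional Notes on the Hypotheses}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Avoiding Invariance of Domain}

Suppose that $\h$ is differentiable with a nonsingular Jacobian, as both arguments in Section~\ref{sec:background} require. The columns belonging to $\cc$ are linearly independent and vanish in the shared rows, so $\h_{\rm P}(\z,\cdot)$ also has a nonsingular Jacobian. Fact~\ref{fact:open} is then needed only for one-to-one maps $\bm\varphi$ with a nonsingular Jacobian. For these it has the following classical proof \citep[proof of Theorem~2-11]{spivak}.

Take a closed ball $\mathcal K\subset\mathcal U$ centered at $\bm u_0$, and let $2\varepsilon>0$ be the distance from $\bm\varphi(\bm u_0)$ to the compact set $\bm\varphi(\partial\mathcal K)$. If $\|\vv-\bm\varphi(\bm u_0)\|<\varepsilon$, then $\|\bm\varphi-\vv\|^2$ attains its minimum over $\mathcal K$ at an interior point $\bm u$. There $\bm J_{\bm\varphi}(\bm u)^\top(\bm\varphi(\bm u)-\vv)=\bm 0$, so $\bm\varphi(\bm u)=\vv$. Hence $\bm\varphi(\mathcal U)$ is open.

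Brouwer's theorem thus serves only to admit singular and nondifferentiable encoders.

\subsection{Supports with Boundary}\label{app:boundary}

Steps 1 and 2 hold for arbitrary supports, with ``open'' read as ``relatively open''. Suppose that $\cC_1$ has an interior point. Restricting $\h$ to the interiors gives (c) at every interior point of $\cZ$.

Parts (a) and (b) remain true if $\h$ also has a continuous inverse on its range. This is automatic for compact supports. By Fact~\ref{fact:open}, it is also automatic when $\h$ is the restriction of a continuous one-to-one map on $\R^{D+D_1}$. Indeed, each $\cT_{\z}$ still contains a nonempty open set, so $\gam^{-1}(\w)$ is countable by \eqref{eq:partition}. It is also the image of $\cS_{\w}$ under the continuous map that sends $\vv$ to the first block of $\h^{-1}(\w,\vv)$. If $\cS_{\w}$ is nonempty and connected, then $\gam^{-1}(\w)$ is a nonempty countable connected subset of $\R^D$, hence a point. The converse in (b) is unchanged.

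\subsection{Smaller Encoder Classes}\label{app:class}

Theorem~\ref{thm:main} holds when \eqref{eq:crit} is solved over any class that contains a feasible pair with zero loss, since Step 1 uses nothing else. This condition is also necessary, because \eqref{eq:concl} says that the solution is such a pair.

In particular, with full supports one may require $\f^{(q)}\circ\g^{(q)}$ to be a smooth diffeomorphism of $\R^{D+D_q}$. If $\E\|\z\|^2<\infty$, omit the $\arctan$ in Step 1. Otherwise, replace it by $b(t)=\sum_{k\ge1}\arctan(t/\rho_k)$, where $\rho_k\ge2^k$ is so large that $\E\|\arctan(\z/\rho_k)\|^2\le4^{-k}$. The series and all its derivatives converge locally uniformly. Its sum is odd and unbounded with $b'>0$, so $b$ is a diffeomorphism of $\R$. Minkowski's inequality gives $\E\|b(\z)\|^2\le1$.

\subsection{The Private Components}\label{app:private}

Theorem~2 of \citet{lyu} asserts that adding \eqref{eq:indep} makes $\widehat\f^{(q)}_{\rm P}(\x^{(q)})$ a function of $\cc^{(q)}$ alone. This fails in both readings. Let $z\in\R$ and $\cc^{(1)},\cc^{(2)}\in\R^2$ be independent standard Gaussians, let $\g^{(q)}$ be the identity, and put
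\[
\widehat\f^{(q)}(z,\cc^{(q)})=(z,\ \bm R_z\cc^{(q)}).
\]
These encoders are diffeomorphisms of $\R^3$, satisfy \eqref{eq:white}, and have zero loss. Given $z$, the vector $\bm R_z\cc^{(q)}$ is standard Gaussian, so \eqref{eq:indep} holds. Yet the private code varies with $z$ whenever $\cc^{(q)}\neq\bm 0$. Measure-preserving rotations are a standard source of non-identifiability \citep{hp}; see also \citet{brehmer}.

\end{document}
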